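\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\arn}{\mathcal{A}}
\newcommand{\brn}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\distrib}[1]{\mathcal{D}(#1)}
\newcommand{\lu}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\acc}{\mathsf{acc}}

\title{Priority Mean-Payoff Games with Partial Observation\\ as Limits of Discounted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-player stochastic games with finitely many hidden states and
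state-dependent discount factors. If the player observes the priorities,
the discounted values converge when the factors go to $1$ one priority
after another. If he also observes the weights, the limit is the value of
the $\liminf$ priority mean-payoff game. Neither hypothesis can be
dropped. The limits cannot in general be taken simultaneously: even for
B\"uchi games with observable priorities, the values may oscillate along
the canonical parametrization, and no computable choice of rates gives
the right limit in all arenas.
\end{abstract}

\section{Introduction}

Much of what is known about long-run objectives has been obtained by
approximating them with discounted ones. For the mean payoff this goes
back to Blackwell~\cite{blackwell}, and one discount factor is enough. De
Alfaro, Henzinger and Majumdar~\cite{ahm} found that parity objectives
can be approximated too, provided that each priority has its own factor.
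Gimbert and Zielonka~\cite{gz-lics,gz} unified the two results for games
with perfect information. They give each state $s$ a reward, a weight
$w(s)$ and a priority $\pi(s)$. For the discount factors
\begin{equation}\label{eq:lambda}
\lambda(s)=1-w(s)\,\eta_{\pi(s)}
\end{equation}
with $\eta_i=(1-t)^i$, the discounted values converge, as $t\uparrow1$,
to the value of the \emph{priority mean-payoff game}. The payoff of this
game is the weighted mean reward of the states whose priority is the
smallest one seen infinitely often.

Does this link survive when the state is hidden? And how much does the
player have to see?

The question is of interest only for one player, that is, for partially
observable Markov decision processes. With two players the discounted
values may diverge even for a single discount factor~\cite{ziliotto}. It
has two versions, which correspond to the two limits compared
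in~\cite{gz}:
\begin{itemize}
\item in the \emph{iterated} limit the numbers $\eta_d,\dots,\eta_1$ go
to $0$ in turn, starting with the largest priority $d$;
\item in the \emph{simultaneous} limit they go to $0$ together, for
instance along the \emph{canonical parametrization} $\eta_i=(1-t)^i$.
\end{itemize}

For a discount factor that does not depend on the state the answer is
known. Rosenberg, Solan and Vieille~\cite{rsv} proved that the values
converge, and Renault~\cite{renault} and Renault and Venel~\cite{rv}
extended this to more general models. Venel and Ziliotto~\cite{vz16}
identified the limit with the value of the $\liminf$ mean payoff, which
can be approached with finite memory~\cite{csz}. In~\cite{vz21} they
treat the $\limsup$ mean payoff with observed rewards. They also allow
the coefficient of a stage to depend on the history, if the coefficients
are observed and vary slowly in time. The coefficients produced
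by~\eqref{eq:lambda} need have neither property. The works on several
priorities that we know of~\cite{ahm,acss,gz-lics,gz-icalp,gz} assume
that the state is observed.

In this paper we answer both versions of the question, for one player and
finitely many states. If the priorities are observable then the iterated
limit exists, even when rewards and weights are hidden. If the weights
are observable too then it equals the value of the priority mean-payoff
game defined with $\liminf$, and also of the one defined with $\limsup$
if the rewards are observable as well (Theorem~\ref{th:main}). No
ergodicity is assumed. In particular, a parity game with observable
priorities is always the iterated limit of its discounted games. With
hidden weights the limit can differ from the value, and with hidden
priorities it need not exist (Theorem~\ref{th:hidden}).

The simultaneous limit, which gives the stronger results under perfect
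information, does not survive. It fails already for B\"uchi games with
observable priorities (Theorem~\ref{th:simult}). In one such game, with
four states, the values oscillate along the canonical parametrization.
Another has value $1$, while its discounted values tend to $0$ along
every rational parametrization. Computable rates do not help. This is
relevant to methods that learn strategies for parity objectives through
state-dependent discounting, such as~\cite{bozkurt}: under partial
observation no computable schedule of discount factors can be fixed in
advance.

The paper is organized as follows. Section~\ref{sec:games} defines the
games. Section~\ref{sec:one} deals with one priority. There the set of
actions is arbitrary, because in Section~\ref{sec:main}, where we prove
the main theorem, whole strategies are used as actions.
Sections~\ref{sec:simult} and~\ref{sec:hidden} contain the negative
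results.

\section{Stochastic Games with Partial Observation}\label{sec:games}

\paragraph{Notation.} We write $\NN$ for the positive integers and
$\distrib{X}$ for the probability distributions on a countable set $X$.
Distributions on states are row vectors and payoff vectors are columns. A
state is identified with the distribution concentrated on it.

\subsection{Arenas and strategies}

An \emph{arena} $\arn=(S,A,O,\delta)$ consists of a finite set $S$ of
states, a non-empty set $A$ of actions, a countable set $O$ of signals
and a transition mapping $\delta:S\times A\to\distrib{S\times O}$. It is
\emph{finite} if $A$ and $O$ are finite.

There is one player, Max. A \emph{strategy} is a mapping
$\sigma:O^*\to A$. The initial state $s_0$ is drawn from a distribution
$p$. At stage $n\ge0$ Max plays $a_n=\sigma(o_1\dots o_n)$, and
$(s_{n+1},o_{n+1})$ is drawn from $\delta(s_n,a_n)$. The corresponding
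expectation is $\EE_p^\sigma$, and the \emph{value} of a bounded
measurable payoff $u$ is $\sup_\sigma\EE^\sigma_p[u]$. We sometimes let
Max use a private random seed. This does not increase any value, since
conditioning on the seed gives an ordinary strategy.

Each state has a reward $r(s)\in[0,1]$, a weight $w(s)\in(0,1]$ and a
priority $\pi(s)\in\{1,\dots,d\}$. The bounds on $r$ and $w$ are only a
normalization. We put $w_{\min}=\min_s w(s)$.

\begin{definition}
A mapping $\ell$ defined on $S$ is \emph{observable} if there is a
mapping $\hat\ell$ defined on $O$ such that $\ell(s')=\hat\ell(o)$
whenever $\delta(s,a)(s',o)>0$ for some $s$ and $a$.
\end{definition}

\subsection{Payoffs}

For $\eta\in(0,1)^d$ define $\lambda$ by~\eqref{eq:lambda}, and put
\[
\Lambda_n=\lambda(s_1)\cdots\lambda(s_n),\qquad
R_N=\sum_{n=1}^N\Lambda_{n-1}(1-\lambda(s_n))\,r(s_n).
\]
The \emph{discounted payoff} is $u_\eta=R_\infty$, and $V_\eta(p)$ is its
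value. We leave out $s_0$, which comes with no signal; this changes the
payoff of~\cite{gz} by at most $\max_i\eta_i$. As in~\cite{shapley}, one
may think that at stage $n\ge1$ the play is stopped with probability
$1-\lambda(s_n)$, and that Max then receives $r(s_n)$.

Given a play, let $\pi^*=\liminf_n\pi(s_n)$ and
$I_N=\{1\le n\le N:\pi(s_n)=\pi^*\}$. The lower \emph{priority mean
payoff} is
\[
\lu=\liminf_N\frac{\sum_{n\in I_N}w(s_n)r(s_n)}{\sum_{n\in I_N}w(s_n)} .
\]
The upper one, $\uu$, which is the payoff used in~\cite{gz}, is defined
with $\limsup$. Their values are $\lV(p)$ and $\uV(p)$. Neither payoff
changes when a finite prefix of the play is removed. In a parity game the
weights are $1$ and the reward is a function of the priority, so
$\lu=\uu$.

One inequality between these payoffs needs no observation.

\begin{lemma}\label{lem:abel}
For all $p$ and $\sigma$,
$\displaystyle\liminf_{\eta_1\to0}\cdots\liminf_{\eta_d\to0}
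\EE^\sigma_p[u_\eta]\ge\EE^\sigma_p[\lu]$.
\end{lemma}

\begin{proof}
For $0\le j\le d$ let $u^j=R_\infty+\Lambda_\infty\lu$, computed with
$\eta_{j+1}=\dots=\eta_d=0$. Then $u^d=u_\eta$ and $u^0=\lu$. By Fatou's
lemma it suffices to show that $\liminf_{\eta_j\to0}u^j\ge u^{j-1}$ on
every play.

If $\pi^*>j$ then $u^j$ is a polynomial in $\eta_j$. If $\pi^*<j$ then
$\Lambda_n\to0$ uniformly in $\eta_j$. In both cases $u^j\to u^{j-1}$. If
$\pi^*=j$ we can discard a finite prefix and all states of priority
greater than $j$, and so assume that every state has priority $j$. Let
$c<\lu$. The sums $C_n=\sum_{i=1}^nw(s_i)(r(s_i)-c)$ are bounded below by
some $-C\le0$, and summation by parts gives
$u^j-c=\eta_j\sum_{n\ge1}(\Lambda_{n-1}-\Lambda_n)C_n\ge-\eta_jC$.
\end{proof}

\subsection{Value functions and operators}

Let $\FF$ be the set of functions on $[0,\infty)^S$ of the form
$f(p)=\sup_{x\in X}px$, where $\emptyset\ne X\subseteq[0,1]^S$. They are
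positively homogeneous and subadditive. All the values defined above,
extended by homogeneity, belong to $\FF$. We put
\[
\Delta(f,g)=\max_{p\in\distrib S}(f(p)-g(p))^+,\qquad
\|f-g\|=\max\{\Delta(f,g),\Delta(g,f)\}.
\]
The space $\FF$ is compact, being a continuous image of the space of
non-empty closed subsets of $[0,1]^S$. The functions given by finite sets
$X$ are dense in it. For $f\in\FF$ the set
\[
K_f=\{x\in[0,1]^S: px\le f(p)\text{ for all }p\}
\]
is compact, and $f(p)=\max_{x\in K_f}px$.

A \emph{move} is a countable family $M=(M_o)$ of non-negative $S\times S$
matrices whose sum is stochastic. We put $T_Mf(p)=\sum_of(pM_o)$. An
action $a$ defines the move $M_{a,o}[s,s']=\delta(s,a)(s',o)$, and the
\emph{operator of the arena} is $Tf=\sup_aT_{M_a}f$. For $0<\theta<1$ let
\[
D_\theta f(p)=\theta\sum_sp(s)w(s)r(s)
+f\bigl((p(s)(1-\theta w(s)))_{s\in S}\bigr).
\]
Both operators map $\FF$ into itself, and
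\begin{equation}\label{eq:contr}
\Delta(Tf,Tg)\le\Delta(f,g),\quad
\Delta(D_\theta f,D_\theta g)\le(1-\theta w_{\min})\Delta(f,g),\quad
\|D_\theta f-f\|\le\theta .
\end{equation}
If $d=1$ and $\eta_1=\theta$, backward induction gives
\begin{equation}\label{eq:dp}
(TD_\theta)^Nf(p)=\sup_{\sigma,\xi}\EE^\sigma_p
\bigl[R_N+\Lambda_N\,\xi(s_N)\bigr],
\end{equation}
where the vector $\xi\in K_f$ is chosen as a function of $o_1\dots o_N$.
Letting $N\to\infty$ shows that $V_\theta$ is the unique fixed point of
$TD_\theta$ in $\FF$.

\section{Discounted games with one priority}\label{sec:one}

In this section $d=1$, and we write $\theta$ for $\eta_1$.

\begin{theorem}\label{th:one}
In every arena with one priority, $V_\theta$ converges in $\FF$ as
$\theta\to0$. If the weights are observable, the limit is $\lV$. If the
weights and the rewards are observable, it is also $\uV$.
\end{theorem}

With hidden weights the limit need not be a mean-payoff value, see
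Section~\ref{sec:hidden}. We identify it instead as the least function
that satisfies a family of inequalities, indexed by stationary processes.
Invariant measures are used for constant weights in~\cite{rv,vz16}, and
to select a vanishing-discount limit in~\cite{dfiz}. Our processes record
the hidden state and the belief of Max, and also the payoff vector that
he expects from the future.

\subsection{Stationary chains}

Let $Z=\{0,1\}^\NN$. We fix a continuous surjection $z\mapsto(p_z,x_z)$
from $Z$ onto $\distrib S\times[0,1]^S$. For each pair $(p,x)$ we fix one
preimage and call it the \emph{code} of the pair.

A \emph{kernel} is a family $k=(k_s)_{s\in S}$ of probability measures on
$S\times Z$. With the weak topology, kernels form a compact metrizable
space. An action $a$ and a mapping $c:O\to Z$ define an \emph{elementary}
kernel, in which $k_s$ is the law of $(s',c(o))$ for $(s',o)$ drawn from
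$\delta(s,a)$. Let $\KK$ be the closure of the set of elementary kernels.

A probability measure $\Theta$ on $Z\times\KK$ defines a Markov chain
$(s_n,z_n)_{n\ge0}$, the \emph{chain of $\Theta$}. We draw $z_0$ from the
first marginal of $\Theta$, and $s_0$ from $p_{z_0}$. At stage $n$ we
draw a kernel $k$ from the conditional law $\Theta(\cdot\mid z_n)$, and
then $(s_{n+1},z_{n+1})$ from $k_{s_n}$.

The kernels in $\KK$ are only weak limits of what Max can do. The next
lemma shows that he can nevertheless imitate the whole infinite chain.
The step from weak convergence to total variation is an idea from the
comparison of statistical experiments~\cite{lecam}.

\begin{lemma}\label{lem:sim}
Let $(s_0,z_0)$ be drawn as in the chain of $\Theta$, and let Max be told
$z_0$. For every $\varepsilon>0$ he can play in $\arn$ with a private
seed, and name a point $z_n$ after the $n$-th signal, so that the law of
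$(s_n,z_n)_{n\ge0}$ is within $\varepsilon$ of the law of the chain in
total variation.
\end{lemma}

\begin{proof}
We first imitate one kernel $k\in\KK$. Consider the finite measure
$\nu=\sum_{s,s'}k_s(\{s'\}\times\cdot)$ on $Z$. Let $\Gamma_m$ be the
random mapping that keeps the first $m$ bits of a point of $Z$ and
redraws the others from $\nu$ conditioned on these bits. If the condition
has measure $0$, the other bits are set to $0$. Applying $\Gamma_m$ to
the second coordinate replaces the density of $k_s(\{s'\}\times\cdot)$
with respect to $\nu$ by its conditional expectation given the first $m$
bits. By martingale convergence there is an $m$ such that, for all $s$,
the measures $k_s\Gamma_m$ and $k_s$ are at total variation distance less
than $\varepsilon/2$. Take the least such $m$.

Fix once and for all a sequence of elementary kernels dense in $\KK$.
Cylinders are open and closed. So the sequence contains a kernel $k'$
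such that, for all $s$, the joint laws of the state and the first $m$
bits under $k'_s$ and under $k_s$ are at distance less than
$\varepsilon/2$. Take the first such $k'$, given by $a$ and $c$. If Max
plays $a$ and names $\Gamma_m(c(o))$, then from every state $s$ the
outcome has a law within $\varepsilon$ of $k_s$. All these choices are
Borel functions of $k$.

At stage $n$ Max draws $k$ from $\Theta(\cdot\mid z_n)$ and imitates it
with error $\varepsilon2^{-n-1}$. The errors add up to at most
$\varepsilon$.
\end{proof}

\subsection{Supersolutions}

Let $f\in\FF$. A chain is \emph{$f$-admissible} if it is stationary and,
almost surely,
\[
x_{z_0}\in K_f\qquad\text{and}\qquad x_{z_1}(s_1)=x_{z_0}(s_0).
\]
Then the random variable $Y=x_{z_n}(s_n)$ almost surely does not depend
on $n$. By Birkhoff's theorem the following limits exist almost surely:
\[
\bar w=\lim_N\frac1N\sum_{n=1}^Nw(s_n),\qquad
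\bar r=\lim_N\frac{\sum_{n=1}^Nw(s_n)r(s_n)}{\sum_{n=1}^Nw(s_n)} .
\]

\begin{definition}
A function $f\in\FF$ is a \emph{supersolution} if $Tf\le f$ and, for
every $f$-admissible chain and every $h>0$,
\begin{equation}\label{eq:super}
\EE[f(p_{z_0})]\ge
\EE\bigl[(1-e^{-h\bar w})\,\bar r+e^{-h\bar w}\,Y\bigr].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:super}
Every accumulation point of $V_\theta$ as $\theta\to0$ is a
supersolution. If the weights are observable, $\lV$ is a supersolution.
\end{lemma}

\begin{proof}
Let $V_\theta\to f$ along a sequence $\theta\to0$. From
$V_\theta=TD_\theta V_\theta$ and~\eqref{eq:contr} we get $Tf=f$. With
$N=\lfloor h/\theta\rfloor$ we also get
$\|(TD_\theta)^Nf-f\|\le2\|V_\theta-f\|\to0$.

Fix an $f$-admissible chain. Let Max imitate it and choose $\xi=x_{z_N}$,
or a fixed element of $K_f$ if $x_{z_N}\notin K_f$. The error in
Lemma~\ref{lem:sim} is arbitrarily small, so~\eqref{eq:dp} gives
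\[
\EE\bigl[(TD_\theta)^Nf(p_{z_0})\bigr]\ge\EE[R_N+\Lambda_NY],
\]
where both expectations refer to the chain. Almost surely, and uniformly
in $t\in[0,h]$,
\[
\theta\sum_{1\le n\le t/\theta}w(s_n)\to t\bar w,\qquad
\theta\sum_{1\le n\le t/\theta}w(s_n)r(s_n)\to t\bar w\bar r .
\]
Hence $\Lambda_{\lfloor t/\theta\rfloor}\to e^{-t\bar w}$ uniformly, and
$R_N\to\int_0^he^{-t\bar w}\bar w\bar r\,dt=(1-e^{-h\bar w})\bar r$.
Dominated convergence gives~\eqref{eq:super}.

Now let $f=\lV$ and let the weights be observable. Since $\lu$ ignores
prefixes, $Tf\le f$. Let Max imitate an $f$-admissible chain with error
$\varepsilon$. At a given stage $N$ he knows $\xi$, defined as above, and
$\bar w_N=\frac1N\sum_{n=1}^Nw(s_n)$. With probability
$1-e^{-h\bar w_N}$ he continues the imitation forever. Otherwise he
switches to a strategy that is $\varepsilon$-optimal for the conditional
law $q$ of $s_N$; by compactness, finitely many strategies serve for all
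$q$. After switching he obtains at least
$f(q)-\varepsilon\ge q\xi-\varepsilon$. Therefore
\[
\EE[f(p_{z_0})]\ge
\EE\bigl[(1-e^{-h\bar w_N})\bar r+e^{-h\bar w_N}Y\bigr]-2\varepsilon .
\]
Let $\varepsilon\to0$ and then $N\to\infty$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:compare}
If $f$ is a supersolution then $\Delta(V_\theta,f)\to0$ as $\theta\to0$.
\end{lemma}

\begin{proof}
Fix $0<h<1$ and let $N=\lfloor h/\theta\rfloor$. We shall prove that
\begin{equation}\label{eq:hsquare}
\limsup_{\theta\to0}\Delta\bigl((TD_\theta)^Nf,f\bigr)\le2h^2 .
\end{equation}
This suffices. Indeed, by~\eqref{eq:contr},
\[
\Delta(V_\theta,f)\le(1-\theta w_{\min})^N\Delta(V_\theta,f)
+\Delta\bigl((TD_\theta)^Nf,f\bigr).
\]
So $\limsup_\theta\Delta(V_\theta,f)\le2h^2/(1-e^{-hw_{\min}})$, and this
bound tends to $0$ with $h$.

Take a sequence $\theta\to0$, and for each term some $p,\sigma,\xi$ as
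in~\eqref{eq:dp}, such that
\[
G=\EE^\sigma_p[R_N+\Lambda_N\xi(s_N)]-f(p)
\]
converges. We have to show that $\lim G\le2h^2$.

For $H\in O^n$ let $p_n(H)$ be the law of $s_n$ given the signals $H$,
chosen arbitrarily if $H$ has probability $0$. Define vectors $x_n(H)$
backwards by
\[
x_N=\xi,\qquad x_n(H)=\sum_oM_{\sigma(H),o}\,x_{n+1}(Ho).
\]
We regard $p_n$ and $x_n$ as random variables. From $Tf\le f$ we get, by
induction, $x_n\in K_f$ and $\EE^\sigma_p[f(p_n)]\le f(p)$. The process
$Y_n=x_n(s_n)$ takes values in $[0,1]$ and is a martingale with respect
to the history of states and signals. Put
$\gamma=f(p)-\EE^\sigma_p[Y_0]\in[0,1]$. We have
$\Lambda_N=1-\theta\sum_{n=1}^N\Lambda_{n-1}w(s_n)$ and
$1-h\le\Lambda_{n-1}\le1$ for $n\le N$. Together with the martingale
property this gives
\begin{align}
G&=\theta\sum_{n=1}^N\EE^\sigma_p
 \bigl[\Lambda_{n-1}w(s_n)(r(s_n)-Y_N)\bigr]-\gamma\notag\\
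&\le\theta\sum_{n=1}^N\EE^\sigma_p
 \bigl[w(s_n)(r(s_n)-Y_n)\bigr]+h^2-\gamma .\label{eq:gain}
\end{align}

Let $\zeta_n(H)$ be the code of $(p_n(H),x_n(H))$. Let $k^n(H)$ be the
elementary kernel given by the action $\sigma(H)$ and the mapping
$o\mapsto\zeta_{n+1}(Ho)$. Let $\Theta_\theta$ be the law of
$(\zeta_n,k^n)$ when $n$ is uniform in $\{0,\dots,N-1\}$. For every
continuous function $\varphi$ on $(S\times Z)^2$,
\begin{equation}\label{eq:test}
\frac1N\sum_{n=0}^{N-1}\EE^\sigma_p
[\varphi(s_n,\zeta_n,s_{n+1},\zeta_{n+1})]
=\int\Bigl(\sum_sp_z(s)\int\varphi(s,z,\cdot,\cdot)\,dk_s\Bigr)
d\Theta_\theta(z,k).
\end{equation}
The function in parentheses is continuous in $(z,k)$. Pass to a
subsequence along which $\Theta_\theta\to\Theta$ and $\gamma\to\gamma_*$.
Then~\eqref{eq:test} converges to $\EE[\varphi(s_0,z_0,s_1,z_1)]$,
computed for the chain of $\Theta$. We apply this to the following
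functions $\varphi(s,z,s',z')$.
\begin{itemize}
\item For $\psi(s',z')-\psi(s,z)$, with $\psi$ continuous, the sum
telescopes. Hence the chain is stationary.
\item For the distance from $x_z$ to $K_f$ the left-hand side is $0$. For
$(x_{z'}(s')-x_z(s))^2$ it is at most $1/N$, since martingale increments
are orthogonal. Hence the chain is $f$-admissible.
\item For $f(p_z)-x_z(s)$ the left-hand side is at most $\gamma$. Hence
$\EE[f(p_{z_0})-Y]\le\gamma_*$.
\item For $w(s')(r(s')-x_{z'}(s'))$ we obtain from~\eqref{eq:gain} that
\[
\lim G\le h\,\EE[w(s_1)(r(s_1)-Y)]+h^2-\gamma_* .
\]
\end{itemize}
Since $Y$ does not depend on the stage, stationarity gives
$\EE[w(s_1)(r(s_1)-Y)]=\EE[\bar w(\bar r-Y)]$. Finally,
$|h\bar w-(1-e^{-h\bar w})|\le h^2/2$, so by~\eqref{eq:super}
\[
h\,\EE[\bar w(\bar r-Y)]\le\EE[f(p_{z_0})-Y]+h^2/2\le\gamma_*+h^2/2 .
\]
Thus $\lim G\le3h^2/2$, which proves~\eqref{eq:hsquare}.
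\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
By Lemmas~\ref{lem:super} and~\ref{lem:compare}, each accumulation point
of $V_\theta$ is below every other one. As $\FF$ is compact, $V_\theta$
has a limit $V_*$, which is the least supersolution.
Lemma~\ref{lem:abel} gives $V_*\ge\lV$. If the weights are observable
then $\lV$ is a supersolution, so $V_*=\lV$.

Suppose that the rewards are observable too. It remains to show that
$\uV\le V_*$. Fix $p$ and $\sigma$, and let $p_n$ be the law of $s_n$
given the first $n$ signals. Since $V_\theta=TD_\theta V_\theta$, the
bounded variables
\[
\theta w(s_n)\bigl(r(s_n)-V_\theta(p_n)\bigr)
+V_\theta(p_n)-V_\theta(p_{n-1})
\]
are the increments of a supermartingale with respect to the signals. By
the strong law of large numbers for martingales, almost surely
\[
\limsup_N\frac1N\sum_{n=1}^Nw(s_n)\bigl(r(s_n)-V_\theta(p_n)\bigr)\le0 .
\]
Since $TV_*=V_*$, the process $V_*(p_n)$ is a bounded supermartingale. It
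converges to a variable $L$ with $\EE^\sigma_p[L]\le V_*(p)$. Hence
$\uu\le L+\|V_\theta-V_*\|$ almost surely. Take expectations and let
$\theta\to0$.
\end{proof}

\section{From discounted games to priority mean-payoff games}
\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\arn$ be an arena in which the priorities are observable.
\begin{enumerate}[(a)]
\item The iterated limit
$V_*=\lim_{\eta_1\to0}\cdots\lim_{\eta_d\to0}V_\eta$ exists. Each of the
limits is uniform in the initial distribution.
\item If the weights are observable too, then $V_*=\lV$. If moreover the
rewards are observable, then $V_*=\lV=\uV$.
\end{enumerate}
\end{theorem}

In a parity game with observable priorities all the hypotheses hold.
Combining part~(b) with Lemma~\ref{lem:abel} gives an approximate form of
Blackwell optimality.

\begin{corollary}
Suppose that the priorities and the weights are observable, and let
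$\varepsilon>0$. A strategy that is $\varepsilon$-optimal from $p$ for
$\lu$ is $2\varepsilon$-optimal from $p$ for $u_\eta$, provided that
$\eta_1$ is small enough and each $\eta_{i+1}$ is small enough given
$\eta_1,\dots,\eta_i$.
\end{corollary}

To prove the theorem we contract everything that happens between two
visits to priority $1$ into a single stage. We need to know that a limit
of such contracted arenas is again an arena.

\begin{lemma}\label{lem:closed}
The operators of arenas with a given state set $S$ form a compact set for
uniform convergence on $\FF$.
\end{lemma}

\begin{proof}
They are non-expansive mappings of the compact space $\FF$. By the
Arzel\`a--Ascoli theorem it suffices to show that the limit $T$ of a
sequence $T^j$ of such operators is the operator of an arena. We take as
actions all finite moves $M$ such that $T_Mg\le Tg$ for every $g\in\FF$.
We must show that $\sup_MT_Mf(p)\ge Tf(p)$. By density we may assume that
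$f(q)=\max_{i\le m}qx_i$.

In the $j$-th arena choose a move $(M_o)$ that attains $T^jf(p)$ up to
$1/j$. Assign to each signal $o$ an index $i$ maximizing $pM_ox_i$, and
add up the matrices with the same index. This gives a move $M^j$ with $m$
matrices such that $T_{M^j}f(p)\ge T^jf(p)-1/j$. By subadditivity,
$T_{M^j}g\le T^jg$ for every $g\in\FF$. Any accumulation point $M$ of the
moves $M^j$ is therefore an action, and it satisfies $T_Mf(p)\ge Tf(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use induction on $d$. The case $d=1$ is Theorem~\ref{th:one}, so let
$d\ge2$ and write $\eta'=(\eta_2,\dots,\eta_d)$. We add to $\arn$ two
absorbing states $\top$ and $\bot$ with rewards $1$ and $0$. Both have
priority $1$ and weight $1$, and each is announced by a signal of its
own. This changes neither the values at the original distributions nor
the hypotheses. Let
\[
\FF_0=\{f\in\FF:f(\top)=1,\ f(\bot)=0\},\qquad
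\tau=\inf\{n\ge1:\pi(s_n)=1\}.
\]
Since the priorities are observable, Max recognizes stage $\tau$ from the
signals.

\emph{Contracted arenas.} We define an arena $\arn[\eta']$ with one
priority and with the states, rewards and weights of $\arn$. Its actions
are the strategies of $\arn$. To execute $\sigma$ in a state $s$, we play
$\sigma$ in $\arn$ from $s$ until stage $\tau$. At each stage
$1\le n<\tau$ this play is stopped with probability $1-\lambda(s_n)$. In
that case the new state is $\top$ with probability $r(s_n)$ and $\bot$
otherwise, and it is announced. If the play is not stopped, the new state
is $s_\tau$ and the signal is the word $o_1\dots o_\tau$. Plays with
$\tau=\infty$ are stopped almost surely. Let $T[\eta']$ be the operator
of this arena.

The arena $\arn[\lu]$, with operator $T[\lu]$, is defined in the same way
but without stopping. Instead, on a play with $\tau=\infty$ the new state
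is $\top$ with probability $\lu$ and $\bot$ otherwise, and it is
announced. We define $\arn[\uu]$ and $T[\uu]$ likewise. The three
operators, as well as $D_\theta$, preserve $\FF_0$. Weights or rewards
that are observable in $\arn$ are observable in the three arenas.

Cutting the sequence of signals at the visits to priority $1$ turns a
strategy in $\arn$ into a strategy in a contracted arena, and
concatenation does the converse. By the stopping interpretation,
$u_\eta$ has the same expectation as the $\eta_1$-discounted payoff in
$\arn[\eta']$. Thus
\begin{equation}\label{eq:fix}
V_\eta=T[\eta']D_{\eta_1}V_\eta .
\end{equation}
Similarly, $\lV$ is the lower weighted mean-payoff value of $\arn[\lu]$.
Indeed, if priority $1$ occurs infinitely often then $\lu$ is the lower
weighted mean over these occurrences. Otherwise it is the payoff of the
last, infinite, piece of the play. In the same way, $\uV$ is the upper
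weighted mean-payoff value of $\arn[\uu]$.

\emph{The inner limits.} For $f\in\FF_0$ we define an arena $\brn_f$. Its
states are those of $S$ together with a copy $s^\circ$ of each $s\in S$,
used only as an initial state. Its actions are the pairs
$(a,x)\in A\times K_f$. In a state $s\in S\setminus\{\top,\bot\}$ with
$\pi(s)=1$, this action leads to $\top$ with probability $x(s)$ and to
$\bot$ otherwise, with the corresponding signal. In every other state
$s\in S$, and in every copy $s^\circ$, its transition is $\delta(s,a)$.
Rewards and weights are unchanged. The copies and the states of priority
$1$ receive priority $d$. So $\brn_f$ uses only the priorities
$2,\dots,d$, and it satisfies the same observability hypotheses as
$\arn$.

Choosing the best $x$ at stage $\tau$ amounts to receiving $f$ of the
conditional law of $s_\tau$. Let $p^\circ$ be the copy of $p$. It follows
that the lower and upper priority mean-payoff values of $\brn_f$ at
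$p^\circ$ are $T[\lu]f(p)$ and $T[\uu]f(p)$. The $\eta'$-discounted value
of $\brn_f$ at $p^\circ$ differs from $T[\eta']f(p)$ by at most $\eta_d$,
which bounds the probability of a stop at stage $\tau$. By the induction
hypothesis,
\[
T_*f=\lim_{\eta_2\to0}\cdots\lim_{\eta_d\to0}T[\eta']f
\]
exists for every $f\in\FF_0$. By Lemma~\ref{lem:closed}, each of the
successive limits is the restriction to $\FF_0$ of the operator of an
arena. Let $\arn_*$ be such an arena for $T_*$, with the rewards and
weights of $\arn$ and one priority. It does not depend on $\eta_1$.

If $\Phi$ and $\Phi'$ are contractions with ratio $\kappa<1$ and fixed
points $f$ and $f'$, then
$\|f-f'\|\le\|\Phi f-\Phi'f\|/(1-\kappa)$. We apply this $d-1$ times
to~\eqref{eq:fix}, on the space $\FF_0$ and with
$\kappa=1-\eta_1w_{\min}$. We find that
$\lim_{\eta_2\to0}\cdots\lim_{\eta_d\to0}V_\eta$ exists and is the fixed
point of $T_*D_{\eta_1}$. In other words, it is the $\eta_1$-discounted
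value of $\arn_*$.

\emph{The outer limit.} Theorem~\ref{th:one}, applied to $\arn_*$, proves
(a). If the weights are observable, the induction hypothesis for the
arenas $\brn_f$ gives $T_*=T[\lu]$ on $\FF_0$. We can then take
$\arn_*=\arn[\lu]$, and Theorem~\ref{th:one} gives $V_*=\lV$. If the
rewards are observable as well, we can also take $\arn_*=\arn[\uu]$, and
we obtain $V_*=\uV$.
\end{proof}

\section{Iterated but not simultaneous limits}\label{sec:simult}

We call \emph{B\"uchi arena} a finite arena with two priorities and all
weights $1$, in which the reward is $1$ for priority $1$ and $0$ for
priority $2$. Its priority mean payoff is $1$ if priority $1$ occurs
infinitely often, and $0$ otherwise.

\begin{theorem}\label{th:simult}
\begin{enumerate}[(a)]
\item There is a B\"uchi arena with four states and observable
priorities, and a state $s$, such that $V_{(\theta,\theta^2)}(s)$ has no
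limit as $\theta\to0$.
\item For every computable function $g:\NN\to\NN$ there is a B\"uchi
arena with observable priorities and rational transition probabilities,
and a state $s$, such that $\lV(s)=1$ and, for all $n\in\NN$,
\[
V_\eta(s)\le2^{n+2}\eta_1\qquad\text{whenever }\eta_2\ge1/g(n).
\]
\end{enumerate}
\end{theorem}

Part (a) concerns the canonical parametrization. Its oscillation comes
from a waiting time that is confined to a geometric scale, as in
Ziliotto's two-player example~\cite{ziliotto}.

Part (b) rules out every computable choice of rates. Let $\eta^{(m)}$ be
a computable sequence of rational vectors in $(0,1)^2$ tending to
$(0,0)$. Let $m(n)$ be the least index with $\eta_1^{(m)}\le4^{-n}$, and
put $g(n)=\lceil1/\eta_2^{(m(n))}\rceil$. In the resulting arena the
value is $1$, while the discounted value at $\eta^{(m(n))}$ is at most
$2^{2-n}$.

The proof of (b) uses only that the stopping probability is $\eta_1$ in
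the single state of priority $1$, and at least $1/g(n)$ in the others.
Along a rational discount parametrization in the sense of~\cite{gz},
every stopping probability has the order of a positive power of $1-t$. So
in the arena obtained for $g(n)=2^{n^2}$, the discounted values tend to
$0$ along every such parametrization.

\begin{proof}[Proof of Theorem~\ref{th:simult}]
Both arenas have a single state $\acc$ of priority $1$, and it is the
initial state. Let $\psi$ be the supremum, over all strategies, of the
probability of returning to $\acc$ before being stopped. The return is
observed, so $V=V_\eta(\acc)$ satisfies $V=\psi(\eta_1+(1-\eta_1)V)$,
that is,
\begin{equation}\label{eq:renew}
V=\frac{\psi\eta_1}{1-\psi+\psi\eta_1}.
\end{equation}

(a) The states are $\acc$, \emph{ready}, \emph{unready} and an absorbing
state $\bot$. Arrivals in $\acc$ and in $\bot$ are announced. The action
\emph{go} leads from \emph{ready} to $\acc$, and from the other states to
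$\bot$. Outside $\bot$, the action \emph{wait} tosses a fair coin and
shows it to Max. On tails the next state is \emph{unready}. On heads
\emph{ready} is preserved, while $\acc$ and \emph{unready} go to
\emph{ready} or \emph{unready} with equal probabilities.

When the current run of heads has length $n$, \emph{go} fails with
probability $2^{-n}$. So $\psi$ is the value of a discounted optimal
stopping problem for the length of the run. In such a problem it is
optimal to stop at the first entrance into a suitable set. The length
increases by unit steps, so this entrance is the first time $\tau_n$ at
which it equals some fixed $n\ge1$.

Let $b_n=1/\EE[(1-\eta_2)^{\tau_n}]$ and $\rho=2/(1-\eta_2)$.
Conditioning on the toss after $\tau_n$ gives $b_{n+1}=\rho b_n-1$, with
$b_0=1$. Hence $b_n=1+\eta_2\sum_{i=1}^n\rho^i$. As
$\psi=\max_n(1-2^{-n})/b_n$, for $\eta=(\theta,\theta^2)$ we obtain
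\[
\frac1V-1=\frac{1-\psi}{\psi\theta}
=\min_{n\ge1}\frac{2^{-n}/\theta+\theta\sum_{i=1}^n\rho^i}{1-2^{-n}} .
\]
Put $y=2^n\theta$. The last fraction is at least $1/y+y$. It equals
$1/y+2y+o(1)$ when $y$ stays in a compact subset of $(0,\infty)$.
Therefore $V\to1/4$ along $\theta=2^{-j}$, and $V\to1/(1+2\sqrt2)$ along
$\theta=2^{-j-1/2}$.

(b) Max will be asked to write down a long computation. We check it with
a variant of the weak equality test of Freivalds~\cite{freivalds}, and
amplify rare outcomes by repetition, as in~\cite{cl,go}.

We may assume that $g$ is non-decreasing. Take a Minsky machine with
counters $c_1,\dots,c_m$ which, started with $c_1=n\ge0$ and the other
counters at $0$, always halts, and for $n\ge1$ makes at least $g(n)$
steps. We add a counter $c_0$ and a control state $q_*$, and run the
machine in \emph{passes}. The first step of a pass leaves $q_*$, copies
$c_0$ into $c_1$ and clears $c_2,\dots,c_m$. Then the Minsky machine is
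run. The last step increments $c_0$ and returns to $q_*$.

A configuration is written as
$q\,\mathsf a_0^{c_0}\cdots\mathsf a_m^{c_m}$. A word is \emph{well
formed} if it is a sequence of configurations with three properties: the
first has control state $q_*$ and zero counters, the last has control
state $q_*$, and each control state after the first is the one prescribed
by the preceding configuration. Well-formed words make up a regular
language; let $F$ be its indicator function.

The counters in a well-formed word $v$ may be wrong. For each step and
each counter, let $e$ be the written value minus the value prescribed by
the preceding configuration. Let $Q$ be the sum of all the numbers $|e|$,
let $P$ be the number of passes, and put
\[
G(v)=2^{-P}\prod_{\text{steps, counters}}\frac{8^{e}+8^{-e}}2
\ \ge\ 2^{-P}4^{Q}.
\]
For other words put $G(v)=0$. The function $G$ is computed by a finite
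automaton with non-negative rational weights. The automaton guesses one
of the two terms in each factor, and accumulates $8^{\pm e}$ letter by
letter while it reads the two configurations concerned. At any time it
stores the guesses of at most two steps.

A correct computation has $G(v)=2^{-P}$. Conversely, let $v$ be well
formed with $G(v)<2^{-n}$, so that $P-2Q>n$. One of the last $Q+1$ passes
contains no error. It is preceded by at least $P-Q-1$ passes, so it
starts with $c_0\ge P-2Q-1\ge n$. Therefore $|v|>g(n)$. We have shown
that
\begin{equation}\label{eq:short}
G(v)\ge2^{-n}F(v)\qquad\text{whenever }|v|\le g(n).
\end{equation}

Take the disjoint union of the automata for $F$ and $G$. Multiply all
initial, transition and final weights by the same small positive
rational, so that they become sub-stochastic, and send the missing
probability to an idle state. The actions are the letters and a symbol
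$\#$, which applies the final weights. We obtain a finite arena in which
Max plays in rounds. A round $v\#$, played from $\acc$ or from a state
\emph{start}, ends in $\acc$ with probability $\kappa_vF(v)$, in an
absorbing state $\bot$ with probability $\kappa_vG(v)$, and in
\emph{start} otherwise. Here $\kappa_v>0$ is the common scaling factor.
The state $\acc$ is entered only at the end of a round, and the signal
tells only whether the current state is $\acc$.

If Max repeats a correct computation with $P$ passes until he sees
$\acc$, he fails with probability at most $2^{-P}$. Let him start with a
large $P$ and increase it after each success. This shows that
$\lV(\acc)=1$.

Now let $\eta_2\ge1/g(n)$. Until the first return to $\acc$, Max follows
a fixed sequence of actions. By~\eqref{eq:short}, if we ignore stopping,
he returns within $g(n)$ stages with probability at most $1/(1+2^{-n})$.
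A play that returns later escapes stopping with probability at most
$(1-\eta_2)^{g(n)}\le1/2$. Hence $1-\psi\ge2^{-n-2}$,
and~\eqref{eq:renew} gives the bound.
\end{proof}

\section{Hidden weights and hidden priorities}\label{sec:hidden}

We show that the hypotheses on weights and priorities in
Theorem~\ref{th:main} are needed. For the equality with $\uV$, the
hypothesis on rewards is needed already with one priority and constant
weights~\cite[Proposition~4]{vz21}. All arenas in this section have a
single signal, so a strategy is just a sequence of actions.

We begin with hidden weights. The example uses the gain from unequal
patience~\cite{lp}; see also~\cite[Proposition~2]{vz21}. There is one
priority. Chance chooses one of two types, with equal probabilities, and
Max may operate an irreversible switch. The first type has weight $1$,
and its reward is $1$ before the switch and $0$ after it. The second type
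has weight $1/2$ and the opposite rewards. Every strategy has expected
mean payoff $1/2$. Switching after $n$ stages gives the discounted payoff
\[
\phi_\theta(n)=\tfrac12\bigl(1-(1-\theta)^n+(1-\theta/2)^n\bigr).
\]
As $\theta\to0$ we have, uniformly in $n$,
\begin{equation}\label{eq:phi}
\phi_\theta(n)=\tfrac58-\tfrac12\bigl(e^{-\theta n/2}-\tfrac12\bigr)^2+o(1).
\end{equation}
Thus $V_*=5/8$, whereas $\lV=\uV=1/2$.

With hidden priorities even convergence is lost.

\begin{theorem}\label{th:hidden}
There is a finite arena with one signal, two priorities and all weights
$1$, and a state $s$, such that
$W(\theta)=\lim_{\eta_2\to0}V_{(\theta,\eta_2)}(s)$ exists for every
$\theta$ but has no limit as $\theta\to0$.
\end{theorem}

\begin{proof}
Max will choose an integer $n$. The previous example will make him want
$\theta n$ close to $\ln4$, and a second mechanism will make him want $n$
close to a power of $2$.

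The actions are $a$, $b$ and $\#$, and $\#$ ends a round. The state
remembers whether $a$ has been played in the current round, and from then
on $b$ acts as $a$. So we may assume that every completed round has the
form $b^ka^n\#$. The arena uses two kinds of tests, each of which needs
finitely many states. An \emph{$\alpha$-test} tosses a fair coin at each
$b$ and succeeds if all tosses are heads. A \emph{$\beta$-test} tosses a
fair coin at each $a$ and succeeds if exactly one toss is heads. Their
probabilities of success are $\alpha=2^{-k}$ and $\beta=n2^{-n}$.

Each round starts in the state $s$. The arena chooses uniformly one of
three modes, and runs two independent tests.
\begin{enumerate}[(1)]
\item Two $\beta$-tests. If both succeed, $\#$ leads to an absorbing
state $\bot$.
\item One test of each kind. If both succeed, $\#$ leads to an absorbing
state $\top$.
\item Two $\alpha$-tests. Their outcome is settled before the first $a$.
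If both succeed, a fair coin selects one of two branches. In the first,
every $a$ leads to a state of priority $1$ and reward $1$, and $\#$ leads
to $\bot$. In the second, every $a$ leads to a state of reward $0$ whose
priority is $1$ or $2$ according to a fresh fair coin, and $\#$ leads to
$\top$.
\end{enumerate}
If a test fails, $\#$ leads back to $s$. All states outside the two
branches have priority $2$. Their reward is $0$, except that $r(\top)=1$.

The only state of priority $2$ with a positive reward is absorbing. Hence
the payoff of every play is non-decreasing as $\eta_2$ decreases, and the
limit $\eta_2\to0$ commutes with the supremum over strategies. So
$W(\theta)$ exists. It is the value of the game in which only states of
priority $1$ stop the play, and Max wins by reaching $\top$ or by being
stopped at reward $1$.

A round $b^ka^n\#$ decides this game with probability
$(\alpha^2+\alpha\beta+\beta^2)/3$, and wins it with probability
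$(\alpha^2\phi_\theta(n)+\alpha\beta)/3$. By repeating the round Max
obtains the ratio of the second number to the first. The empty round has
ratio $1/2$, and a round that is never completed wins with probability at
most $1/6$. Hence no strategy obtains more than the supremum of the
ratios. With $y=\beta/\alpha=n2^{k-n}$ this gives
\[
W(\theta)=\sup_{k,n\ge0}\frac{\phi_\theta(n)+y}{1+y+y^2}
=\frac23-\inf_{k,n\ge0}
\frac{\frac23(y-\frac14)^2+\frac58-\phi_\theta(n)}{1+y+y^2}.
\]
By~\eqref{eq:phi}, $W(\theta)\to2/3$ along a sequence $\theta\to0$ if and
only if $k$ and $n$ can be chosen so that $y\to1/4$ and
$\theta n\to\ln4$.

For $\theta=2^{-j}\ln4$ we can take $n=2^j$ and $k=n-j-2$. For
$\theta=2^{-j-1/2}\ln4$ the two conditions are incompatible. The second
says that $\log_2n-j\to1/2$, while the first forces the distance from
$\log_2n$ to the integers to tend to $0$. So $W$ tends to $2/3$ along the
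first sequence but not along the second.
\end{proof}

\end{document}
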